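# From Bandits to MDPs: A Horizon Law for Every Multinomial Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the minimax regret of episodic reinforcement learning depends on the horizon $H$ when the transitions come from a multinomial logistic (MNL) class with an arbitrary parameter set and an arbitrary family of features. Let $b_T(\eta)$ be the minimax value, in the one-step (bandit) problem of the class, of the regret minus $\eta$ times the cumulative variance. For returns in $[0,1]$, the minimax regret over $T$ episodes is
$$\min\Big\{T,\ \inf_{0<\eta\le1}\big[\eta T+H\,b_T(\eta)\big]\Big\},$$
up to universal constant factors and an additive term that is polylogarithmic in $T$ and polynomial in the problem parameters. Hence every variance-aware guarantee for these bandits extends to MDPs, whichever algorithm attains it, and the extension is tight. The lower bound holds for every class of transition kernels. When the stages are independent under a prior, so does the upper bound, with no additive term. In the worst case some additive term is necessary: we construct a class whose bandit regret is $O(T^{2/3}\log T)$ and whose two-step regret is at least $T/2$.

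## 1 Introduction

In episodic reinforcement learning, a learner plays $T$ episodes of $H$ steps in an unknown Markov Decision Process (MDP) and competes with the optimal policy. Large state spaces call for a parametric model of the transitions. The multinomial logistic (MNL) model of Hwang and Oh (2023) is a natural choice, because every parameter defines a valid kernel.

The theory of this model has followed that of logistic bandits. With rewards in $[0,1]$ at each step, Hwang and Oh (2023) obtained a regret of $\tilde O(\kappa dH^2\sqrt T)$, where $d$ is the dimension and $\kappa$ measures the non-linearity. Li et al. (2024) moved $\kappa$ to a lower-order term, as Faury et al. (2020) had done for bandits. Park et al. (2024) proved a lower bound of $\Omega(dH^{3/2}\sqrt T)$.

Boudart, Gaillard and Rudi (2026) then asked whether variance-aware bandit bounds, such as those of Abeille et al. (2021), extend to MNL MDPs. They proved a bound of $\tilde O(dH^2\bar\sigma_T\sqrt T)$, where $\bar\sigma_T^2$ is a normalised variance along the learner's trajectory. They also showed that it is tight, up to logarithms, on the instance of Park et al.

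Each of these works adapts one bandit algorithm and repeats its analysis. The sharp horizon bounds for tabular MDPs (Azar et al., 2017), linear mixture MDPs (Zhou et al., 2021; Goo and Hong, 2026) and classes of bounded eluder dimension (Wang et al., 2024) are likewise specific to one structure. The decision-estimation coefficient applies to all classes, but its upper and lower bounds differ by an estimation factor such as the log-cardinality of the class (Foster et al., 2021; Chen et al., 2024). We therefore ask the question of Boudart et al. in its general form:

> *Does the bandit problem of a transition class determine the minimax regret of the MDPs built from it?*

**Main contributions.** Normalise returns to $[0,1]$, and write $\Gamma_T^H$ for the quantity displayed in the abstract.

- **A reduction from MDPs to bandits.** For every MNL class, the minimax regret is $O(\Gamma_T^H)$ plus a term polylogarithmic in $T$ (Theorem 1). The parameter set may be sparse, finite, curved or otherwise non-convex. The leading term loses no logarithm and no factor depending on the class.
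- **A matching lower bound.** For every class of kernels, the minimax regret is $\Omega(\Gamma_T^H)$ (Theorem 2). An MDP thus costs as much as $H$ bandits that share one variance budget.
- **The role of dependence between stages.** If the stages are independent under a prior, the law holds for every class with no additive term, and the variance can be taken under the optimal policy (Theorem 3). Without independence, two steps can be polynomially harder than one (Theorem 4).

| | Reference | Class | Leading term |
|---|---|---|---|
| Upper bound | Li et al. (2024) | MNL, Euclidean ball | $\tilde O(dH^2\sqrt T)$ |
| | Boudart et al. (2026) | MNL, Euclidean ball | $\tilde O(dH^2\bar\sigma_T\sqrt T)$ |
| | **Theorem 1** | every MNL class | $O(H\,\Gamma_T^H)$ |
| Lower bound | Park et al. (2024) | MNL, Euclidean ball | $\Omega(dH^{3/2}\sqrt T)$ |
| | **Theorem 2** | every class | $\Omega(H\,\Gamma_T^H)$ |

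*Table 1: Regret bounds with rewards in $[0,1]$ at each step. On this scale the last row uses horizon $2H$.*

Several ingredients are classical. We pass through Bayesian regret by minimax duality, as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019), and use the posterior sampling identity of Osband et al. (2013). We measure information by the decrease of a concave function of the posterior, as in DeGroot (1962), and smooth that function by averaging over balls, as in Flaxman et al. (2005).

## 2 Problem Formulation

**Framework.** Let $\mathcal Y$ be a finite set of *outcomes* and $\mathcal X$ a set of *queries*. A *class* $\mathcal P$ is a set of kernels $x\mapsto P(x)\in\Delta(\mathcal Y)$. We assume that $\mathcal X$ contains an idle query $\bot$, whose outcome is deterministic and the same under every kernel.

A *layout* of horizon $H$ is the known part of an MDP. It has finitely many states and actions. To each stage, state and action it assigns a query, together with a next state and a nonnegative reward for each outcome. Rewards sum to at most $1$ along every path. The unknown part is the *model* $P=(P_1,\dots,P_H)\in\mathcal P^H$.

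> **Framework 1.** For each episode $t=1,\dots,T$:
> 1. An adversary, who knows $P$ and all past policies and trajectories, picks the initial state $s_{t,1}$.
> 2. The learner picks, possibly at random, a deterministic history-dependent policy $\pi_t$.
> 3. At each stage $h$, the current state and action determine a query $x_{t,h}$, and the learner observes $y_{t,h}\sim P_h(x_{t,h})$.

For $H=1$ this is a contextual bandit. The initial state is a menu of actions, each with a query and a known reward for every outcome.

**Definition 1 (MNL class).** Each query $x$ consists of a reachable set $\mathcal Y_x\subseteq\mathcal Y$ and features $\phi_{x,y}\in\mathbb R^d$. The kernels are
$$p_\theta(y|x)=\frac{\exp(\phi_{x,y}^\top\theta)}{\sum_{y'\in\mathcal Y_x}\exp(\phi_{x,y'}^\top\theta)},\qquad y\in\mathcal Y_x,\quad\theta\in\Theta .$$

**Assumptions.** For MNL classes we make the usual assumptions: $\|\phi_{x,y}\|_2\le1$, $\|\theta\|_2\le B$ with $B\ge1$, and $p_\theta(y|x)p_\theta(y'|x)\ge1/\kappa$ for all $\theta\in\Theta$ and $y,y'\in\mathcal Y_x$. The sets $\Theta$ and $\mathcal X$ are otherwise arbitrary. In particular, every finite class $\{P^i\}$ whose probabilities are bounded away from zero is an MNL class. To see this, take $\Theta$ to be $B$ times the canonical basis and $\phi_{x,y}=(\log P^i(y|x))_i/B$, with $B$ large.

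**Problem-dependent quantities.** Let $\mathrm{Reg}_T=\sum_t[V^*(s_{t,1})-V^{\pi_t}(s_{t,1})]$. Let $\mathcal V_T$ be the sum over $t$ of the variance, under $P$, of the return of $\pi_t$ from $s_{t,1}$. It plays the role of $HT\bar\sigma_T^2$ in Boudart et al. (2026). For $\eta\in[0,1]$, define
$$R_T^H(\eta):=\sup_{\text{layout}}\ \inf_{\text{learner}}\ \sup_{P,\ \text{adversary}}\mathbb E\big[\mathrm{Reg}_T-\eta\,\mathcal V_T\big].$$
The minimax regret is $R_T^H(0)$. The two quantities of the abstract are
$$b_T(\eta):=R_T^1(\eta),\qquad \Gamma_T^H:=\min\Big\{T,\ \inf_{0<\eta\le1}\big[\eta T+Hb_T(\eta)\big]\Big\}.$$

If rewards lie in $[0,1]$ at each step, our upper bounds are multiplied by $H$. So are our lower bounds, at horizon $2H$: pay the return at each of $H$ additional idle stages.

**Additional notations.** The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c,C$ denote positive universal constants. We write $pf=\sum_yp(y)f(y)$, $\mathrm{Hel}^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ and $L=\log(3BHT)$.

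A *Bayesian environment* is a finitely supported prior on pairs consisting of a model and a deterministic adversary. For a fixed layout, the learner has finitely many deterministic strategies and the payoffs are bounded. By the minimax theorem, the inf-sup above therefore equals the supremum over Bayesian environments of the infimum over learners.

An environment is *factored* if $P_1,\dots,P_H$ are independent under the posterior whenever the learner picks a policy. This holds if the prior is a product and the adversary ignores the model.

## 3 Algorithm and Regret Analysis

### 3.1 Sampling Processes

We first express $R_T^H$ as a plain supremum, which can be compared across horizons.

An *experiment* $e$ is a rule that selects the query of each stage from the earlier outcomes of the episode. Let $P^e$ be the resulting law on $\mathcal Y^H$. An initial state and a policy define an experiment and a return function $f:\mathcal Y^H\to[0,1]$. For two laws on a finite set and $\eta\ge0$, let
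$$\mathsf D_\eta(p,q):=\max_{0\le f\le1}\big\{pf-qf-\eta\,\mathrm{Var}_qf\big\}\in[0,1].$$
Note that $\mathsf D_0$ is the total variation distance.

**Definition 2 (Sampling process).** A sampling process of horizon $H$ and length $n$ consists of a random model $P$ and, for $t\le n$, a history $Z_t$, a model $\tilde P_t$, an experiment $e_t$ and an observation $Y_t$. All take finitely many values and satisfy the following conditions.

1. $Z_{t+1}$ determines $(Z_t,e_t,Y_t)$.
2. Given $Z_t$, the pair $(\tilde P_t,e_t)$ is independent of $P$, and $\tilde P_t$ has the same law as $P$.
3. Given $(P,Z_t,e_t)$, the observation $Y_t$ has law $P^{e_t}$.

Its $\eta$-*value* is $\mathbb E\sum_t\mathsf D_\eta(\tilde P_t^{e_t},P^{e_t})$. We denote by $W_T^H(\eta)$ the supremum of this value over processes of length $T$.

Histories may contain arbitrary side information about $P$. A shorter process can be padded with idle queries.

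**Lemma 1.** *For every class and every $\eta\in[0,1]$,*
$$R_T^H(\eta)\le W_T^H(\eta)\lesssim R_T^H(\eta).$$
*More precisely, a process of $\eta$-value $w$ yields a layout and a Bayesian environment in which every learner has $\mathbb E[\mathrm{Reg}_T-\eta\mathcal V_T]\ge cw$. The posteriors of this environment are the laws of $P$ given $Z_t$.*

The proof, in Appendix B, charges the learner for the information that each experiment provides.

### 3.2 Learning Routine

Fix an MNL class and a Bayesian environment. Let $\Theta_0\subseteq\Theta$ be the finite set of parameters that occur in its prior. Define
$$G_x=\frac1\kappa\sum_{y,y'\in\mathcal Y_x}(\phi_{x,y}-\phi_{x,y'})(\phi_{x,y}-\phi_{x,y'})^\top,\qquad A_{t,h}=B^{-2}I+\sum_{s<t}G_{x_{s,h}}.$$
Let $\hat\theta_{t,h}$ maximise over $\Theta_0$ the likelihood of the past outcomes of stage $h$, and set $\beta=CB^2dL$.

> **Algorithm 1 (Posterior sampling within confidence sets).** For each episode $t$:
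> 1. For each $h$, set $\mathcal C_{t,h}=\{\theta\in\mathbb R^d:\|\theta-\hat\theta_{t,h}\|^2_{A_{t,h}}\le\beta\}$ if $t=1$ or if $\det A_{t,h}$ has more than doubled since the last such update. Otherwise keep $\mathcal C_{t,h}=\mathcal C_{t-1,h}$.
> 2. Let $\Omega_t$ be the event that $\theta_h\in\mathcal C_{s,h}$ for all $h$ and all $s\le t$.
> 3. Observe $s_{t,1}$ and draw $\tilde\theta_t$ from the posterior conditioned on $\Omega_t$, or arbitrarily if that event is null.
> 4. Play an optimal policy for $\tilde\theta_t$.

The *width* of a query $x$ on a set $\mathcal C$ is the maximum of $(\theta-\theta')^\top(\phi_{x,y}-\phi_{x,y'})$ over $\theta,\theta'\in\mathcal C$ and $y,y'\in\mathcal Y_x$. Let $\varepsilon_{t,h}$ be the width of $x_{t,h}$ on $\mathcal C_{t,h}$. The next lemma is standard, and the lazy updates are those of Abbasi-Yadkori et al. (2011).

**Lemma 2.** *We have $\mathbb P(\Omega_T)\ge1-1/T$. On every trajectory and for every $h$, the set $\mathcal C_{t,h}$ changes $O(dL)$ times, and*
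$$\sum_t\min\{1,\varepsilon_{t,h}^2\}\le\Lambda:=C\kappa B^2d^2L^2 .$$

These confidence sets are crude, but they affect only the additive term.

### 3.3 Regret Analysis

**Theorem 1 (Upper bound).** *Let $\Xi=H^3\kappa^3B^6d^{18}L^{10}$. For every MNL class and every $\eta\in(0,1]$,*
$$R_T^H(\eta)\le C\big(H\,b_T(\eta)+\Xi\big).$$
*Consequently $R_T^H(0)\le C(\Gamma_T^H+\Xi)$.*

The proof is in Appendix C. The difficulty is that the query of stage $h$ depends on earlier outcomes, and under a least favourable prior these carry information about $\theta_h$. Stage $h$ therefore violates condition 2 of Definition 2. We use the optimal value of the one-step problem as a potential on posteriors, and smooth it over random quadratic tilts. After smoothing, the violation has only a third-order effect.

**Theorem 2 (Lower bound).** *For every class and all $H,T\ge1$, there are a layout and a factored Bayesian environment in which every learner has $\mathbb E[\mathrm{Reg}_T]\ge c\,\Gamma_T^H$. In particular, $R_T^H(0)\ge c\,\Gamma_T^H$.*

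The proof is in Appendix D. Together, the two theorems give the horizon law for MNL classes:
$$c\,\Gamma_T^H\ \le\ R_T^H(0)\ \le\ C\,(\Gamma_T^H+\Xi).$$

It has three immediate consequences.

- *Upper bounds lift.* Suppose that in every one-step layout some learner has $\mathbb E\,\mathrm{Reg}_T\le\sqrt{A\,\mathbb E\mathcal V_T}+A'$. Then $b_T(\eta)\le A/(4\eta)+A'$, so $R_T^H(0)\lesssim\sqrt{AHT}+HA'+\Xi$.
- *Lower bounds lift.* Padding with idle rounds gives $b_T(\eta)\ge b_n(0)-\eta n/4$ for $n\le T$. Hence $R_T^H(0)\gtrsim H\,b_{\lfloor T/H\rfloor}(0)$.
- *Variance-awareness is necessary.* If $R_T^H(0)\le\rho T$ for a small enough $\rho>0$, then $b_T(C\rho)\lesssim\rho T/H$. Every non-trivial MDP guarantee thus implies a variance-aware bandit guarantee.

As an illustration, a short one-step calculation (Appendix G) gives the following.

**Corollary 1.** *If $\Theta$ has a $(1/T)$-net of size $\mathcal N$, then $R_T^H(0)\lesssim\sqrt{dLHT\log(3HT\mathcal N)}+\Xi$.*

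On the scale of Table 1, the leading term is $O(dH^{3/2}\sqrt T\,L)$ for the ball and $\tilde O(\sqrt{sdH^3T})$ for $s$-sparse parameters.

**Independent stages.** Let $\mathcal V_T^*$ be defined like $\mathcal V_T$, with the optimal policy in place of $\pi_t$. Ties between optimal policies are broken by one fixed rule throughout.

**Theorem 3.** *For every class, every factored environment and every $\eta\in(0,1]$, posterior sampling without confidence sets satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\eta\,\mathbb E[\mathcal V_T^*]+CH\,b_T(\eta).$$

Since $\mathcal V_T^*\le T/4$, Theorems 2 and 3 show that the worst-case Bayes-optimal regret over factored environments is $\Theta(\Gamma_T^H)$, for every class. Boudart et al. (2026) ask whether their variance can be evaluated under the optimal policy alone. Theorem 3, proved in Appendix E, answers this positively for Bayesian regret in factored environments.

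**Dependent stages.** The last result shows that the additive term of Theorem 1 cannot be deleted.

**Theorem 4 (Separation).** *For every large enough $T$, there is a finite MNL class with*
$$\Gamma_T^2\le2b_T(0)\lesssim T^{2/3}\log T\qquad\text{and}\qquad R_T^2(0)\ge T/2 .$$

In the construction (Appendix F), the first stage steers the learner away from the few second-stage queries that would identify the model. A bandit adversary cannot remove those queries from a large menu without giving the model away.

## 4 Conclusion

For every MNL class, the variance-aware bandit problem determines the minimax regret at every horizon, up to universal constants and a term polylogarithmic in $T$. Finding the exact leading order for such a class, including its logarithms, is therefore a one-step question.

The results have three limitations. They concern expected regret, and the worst-case learner comes from the minimax theorem, so we make no claim about computation. The lower bound uses large layouts and adaptively chosen initial states. Finally, the exponents in $\Xi$ are not optimised, and we do not know whether the ambient dimension in $\Xi$ can be replaced by an intrinsic quantity such as $\log\mathcal N$.

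# APPENDIX

Appendix A collects properties of $\mathsf D_\eta$, and Appendix B proves Lemma 1. Appendices C to F prove Theorems 1 to 4. Appendix G proves Corollary 1.

## A Properties of the Divergence

Replacing $f$ by $1-f$ in the definition shows that, whenever $f$ takes values in an interval of length $1$,
$$|pf-qf|\le\mathsf D_\eta(p,q)+\eta\,\mathrm{Var}_qf.\tag{1}$$
Replacing $f$ by $(\eta'/\eta)f$ shows that
$$\mathsf D_\eta\le\mathsf D_{\eta'}\le(\eta/\eta')\,\mathsf D_\eta\qquad\text{for }0<\eta'\le\eta.\tag{2}$$

**Lemma 3.** *Let $\eta\in[0,1]$.*

*(a) $\mathsf D_\eta(p,q)\lesssim\mathsf D_\eta(p,r)+\mathsf D_\eta(q,r)$. In particular, $\mathsf D_\eta(p,q)\asymp\mathsf D_\eta(q,p)$.*

*(b) For models $P,Q$ and an experiment $e$,*
$$\mathsf D_\eta(P^e,Q^e)\lesssim\mathbb E_{Q^e}\sum_h\mathsf D_\eta\big(P_h(x_h),Q_h(x_h)\big).$$

*Proof.* (a) Let $0\le f\le1$ and $g=(f-qf)^2$. By (1), $rg-qg\le\mathsf D_{1/2}(q,r)+rg/2$. With (2), this gives
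$$\mathrm{Var}_rf\le rg\le2\,\mathrm{Var}_qf+4\,\mathsf D_\eta(q,r).$$
Applying (1) twice,
$$pf-qf\le\mathsf D_\eta(p,r)+\mathsf D_\eta(q,r)+2\eta\,\mathrm{Var}_rf\le\mathsf D_\eta(p,r)+9\,\mathsf D_\eta(q,r)+4\eta\,\mathrm{Var}_qf .$$
This bounds $\mathsf D_{4\eta}(p,q)$, and (2) concludes. The symmetry follows by taking $r=p$.

(b) By (2) we may assume $\eta\le1/4$. Fix $0\le f\le1$ and let $f_h=\mathbb E_{P^e}[f\mid y_1,\dots,y_{h-1}]$. Write $p_h=P_h(x_h)$ and $q_h=Q_h(x_h)$. Let $D$ be the right-hand side of the claim, and set
$$A=\mathbb E_{Q^e}\sum_h|(p_h-q_h)f_{h+1}|,\qquad S=\mathbb E_{Q^e}\sum_h\mathrm{Var}_{q_h}f_{h+1}.$$
Telescoping gives $P^ef-Q^ef\le A$, and (1) gives $A\le D+\eta S$. Let $\mu=Q^ef$. Since $f_h=p_hf_{h+1}$,
$$q_h(f_{h+1}-\mu)^2\ge\mathrm{Var}_{q_h}f_{h+1}+(f_h-\mu)^2-2|(p_h-q_h)f_{h+1}|.$$
Taking expectations and summing over $h$ yields $S\le\mathrm{Var}_{Q^e}f+2A$. Hence $A\le2D+2\eta\,\mathrm{Var}_{Q^e}f$. This means that $\mathsf D_{2\eta}(P^e,Q^e)\le2D$, and (2) concludes. ∎

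## B Proof of Lemma 1

**Step 1: Upper bound.** In a Bayesian environment, let $Z_t$ contain the past and $s_{t,1}$. Draw $\tilde P_t$ from the posterior and play its optimal policy, with experiment $e_t$ and return function $f_t$. This defines a sampling process. Given $Z_t$, the optimal values of $P$ and $\tilde P_t$ have the same law. The expected regret of episode $t$ is therefore
$$\mathbb E\big[\tilde P_t^{e_t}f_t-P^{e_t}f_t\big]\le\mathbb E\big[\mathsf D_\eta(\tilde P_t^{e_t},P^{e_t})+\eta\,\mathrm{Var}_{P^{e_t}}f_t\big].\tag{3}$$
The minimax theorem gives $R_T^H(\eta)\le W_T^H(\eta)$.

**Step 2: The price of an experiment.** Fix a process of value $w>0$. Let $\eta'=\eta/2$, $\bar P_t^e=\mathbb E[P^e\mid Z_t]$ and
$$\ell_t=\tfrac12\mathsf D_{\eta'}(\tilde P_t^{e_t},\bar P_t^{e_t})+\tfrac12\mathsf D_{\eta'}(P^{e_t},\bar P_t^{e_t}),\qquad M_t(z)=\mathbb E\Big[\sum_{s\ge t}\ell_s\ \Big|\ Z_t=z\Big],$$
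with $M_{T+1}=0$. By Lemma 3(a), $\mathbb EM_1(Z_1)\gtrsim w$.

Fix $t$ and $z$, and let $e$ range over the support of $e_t$ given $Z_t=z$. Define
$$g(e)=\mathbb E[M_{t+1}(Z_{t+1})\mid Z_t=z,\,e_t=e],\qquad g^*=\max_eg(e),\qquad k(e)=g^*-g(e)\ge0 .$$
Then $M_t(z)=g^*+\mathbb E[\ell_t-k(e_t)\mid Z_t=z]$. Since $\tilde P_t$ and $P$ have the same conditional law,
$$M_t(z)\le g^*+\mathbb E\Big[\max_e\big\{\mathsf D_{\eta'}(P^e,\bar P_t^e)-k(e)\big\}\ \Big|\ Z_t=z\Big].\tag{4}$$

**Step 3: The layout.** Fix $\zeta>0$. Take a finite grid of functions $f:\mathcal Y^H\to[0,1]$ that contains $0$ and attains the maximum defining $\mathsf D_{\eta'}$ up to $\zeta$ for all pairs of laws. At $(t,z)$, the item $(e,f)$ has price
$$\mathrm{pr}(e,f)=\bar P_t^ef+\eta'\,\mathrm{Var}_{\bar P_t^e}f+k(e)\ge0 .$$
The initial states are the pairs $(t,z)$. The first action selects an item of price at most $1$, and there are no later choices. The experiment $e$ is run, and the last stage pays $(1+f-\mathrm{pr}(e,f))/2\in[0,1]$.

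An item with $f=0$ and $k(e)=0$ is always available and has $P^ef-\mathrm{pr}(e,f)=0$. For every excluded item this quantity is negative. The optimal value therefore satisfies
$$2V^*-1\ge\max_e\big\{\mathsf D_{\eta'}(P^e,\bar P_t^e)-k(e)\big\}-\zeta.\tag{5}$$

**Step 4: The environment.** Draw $(P,Z_1)$ as in the process. After the learner selects $(e,f)$ and observes $y$, the adversary draws $Z_{t+1}$ from its law in the process given $(P,Z_t,e_t=e,Y_t=y)$.

The likelihood of a history differs from its likelihood in the process only by factors that do not depend on $P$. Hence the posterior at $(t,z)$ is the law of $P$ given $Z_t=z$, whatever the learner does. Likewise, after the choice of $(e,f)$, the conditional mean of $M_{t+1}(Z_{t+1})$ is $g(e)$.

By (4) and (5), twice the conditional expected regret of this choice is at least
$$M_t(z)-g^*-\zeta+k(e)+\eta'\,\mathrm{Var}_{\bar P_t^e}f=M_t(z)-g(e)-\zeta+\eta'\,\mathrm{Var}_{\bar P_t^e}f .$$
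The conditional mean of the variance of its return is at most $\frac14\mathrm{Var}_{\bar P_t^e}f$. Summing over $t$ gives
$$2\,\mathbb E[\mathrm{Reg}_T-\eta\mathcal V_T]\ge\mathbb EM_1(Z_1)-T\zeta .$$
Taking $\zeta$ small concludes the proof. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Lemma 2

We drop the index $h$. Let $\theta$ be the true parameter and $\mathcal L_t$ the log-likelihood of the outcomes before episode $t$. Set $S_t(\theta')=\sum_{s<t}\mathrm{Hel}^2(p_{\theta'}(x_s),p_\theta(x_s))$.

For fixed $\theta'$, the sequence $\exp\big(\frac12[\mathcal L_t(\theta')-\mathcal L_t(\theta)+S_t(\theta')]\big)$ is a supermartingale. Each summand of $\mathcal L_t$ and of $S_t$ is $2$-Lipschitz in $\theta'$. Apply Ville's inequality, with a union bound over the stages and a $(1/T)$-net of size $\mathcal N$. With probability at least $1-1/T$, for all $t$, all $h$ and all $\theta'\in\Theta$,
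$$S_t(\theta')\le\mathcal L_t(\theta)-\mathcal L_t(\theta')+\beta_0,\qquad\beta_0:=2\log(HT\mathcal N)+4.\tag{6}$$
A net with $\mathcal N\le(3BT)^d$ exists, so we can take $\beta_0\lesssim dL$.

Let $J_x$ be the covariance of the features under $p_\theta(x)$. The assumption on $\kappa$ gives $G_x\preceq2J_x$ and $\operatorname{tr}G_x\le4$. The log-ratio $\ell=\log(p_{\theta'}/p_\theta)$ is at least $-4B$, so $|\ell|\lesssim B|e^{\ell/2}-1|$. Hence
$$\|\theta'-\theta\|_{J_x}^2=\mathrm{Var}_{p_\theta(x)}\,\ell\lesssim B^2\,\mathrm{Hel}^2(p_{\theta'}(x),p_\theta(x)).$$
Together with (6), this gives $\|\hat\theta_t-\theta\|^2_{A_t}\le\beta$, which proves the first claim.

Next, $\log(\det A_{T+1}/\det A_1)\lesssim dL$, which bounds the number of updates. If $u$ is the last update time, then $A_t\preceq2A_u$, and so $\varepsilon_t^2\le8\beta\kappa\operatorname{tr}(A_t^{-1}G_{x_t})$. The last claim follows from
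$$\min\{1,\operatorname{tr}(A^{-1}G)\}\le2\log\frac{\det(A+G)}{\det A}\qquad(A\succ0,\ G\succeq0).\tag{7}$$
∎

### C.2 Proof of Theorem 1

By the minimax theorem, it suffices to analyse Algorithm 1 in an arbitrary Bayesian environment. Write $W=W_T^1(\eta)$, so that $W\lesssim b_T(\eta)$ by Lemma 1. Let $\mathcal Q$ be the space of polynomials of degree at most $2$ on $\mathbb R^d$, and let $m\le3d^2$ be its dimension. Set
$$\tau=\frac1{dL},\qquad\delta=\frac{\tau^2}{m^2\Lambda}.$$

**Step 1: Regret decomposition.** Let $Z_t$ contain the past, $s_{t,1}$ and the indicators of $\Omega_1,\dots,\Omega_t$. On $\Omega_t$, the parameters $\tilde\theta_t$ and $\theta$ are independent and identically distributed given $Z_t$. Equation (3), Lemma 3(b) and Lemma 2 give
$$\mathbb E[\mathrm{Reg}_T-\eta\mathcal V_T]\le1+C\sum_h\mathbb E\sum_t\mathbf 1_{\Omega_t}\,\mathsf D_\eta\big(p_{\tilde\theta_{t,h}}(x_{t,h}),p_{\theta_h}(x_{t,h})\big).\tag{8}$$

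Fix $h$. Call episode $t$ *quiet* if $\Omega_t$ holds and $\sum_{j\le h}\varepsilon_{t,j}\le\delta$. When the second condition fails, $\sum_j\min\{1,\varepsilon_{t,j}^2\}\ge\delta^2/H$. By Lemma 2, this happens at most $H^2\Lambda/\delta^2$ times. Let $X_t=x_{t,h}$ in quiet episodes and $X_t=\bot$ otherwise.

Let $\nu_t$ be the law of $\theta_h$ given $Z_t$. Let $\nu_t'$ be its law given $Z_t$, $\pi_t$ and the first $h-1$ outcomes of the episode. Conditioning also on $\tilde\theta_t$ does not change $\nu_t'$. Two parameters in $\mathcal C_{t,j}$ assign to any outcome of $x_{t,j}$ log-probabilities that differ by at most $\varepsilon_{t,j}$. By Bayes' rule, in a quiet episode,
$$e^{-\delta}\nu_t\le\nu_t'\le e^{\delta}\nu_t.\tag{9}$$
Define
$$g_t=\mathbb E\Big[\sum_{\vartheta}\nu_t(\vartheta)\,\mathsf D_\eta\big(p_{\tilde\theta_{t,h}}(X_t),p_\vartheta(X_t)\big)\ \Big|\ Z_t\Big].$$
By (9), the $h$-th term of the sum in (8) is at most $e^\delta\,\mathbb E\sum_tg_t+H^2\Lambda/\delta^2$. It remains to prove that $\mathbb E\sum_tg_t\lesssim W$.

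**Step 2: The potential.** Let $w$ be a nonnegative vector on $\Theta_0$, of total mass $|w|$. Define $\Phi_n(w)$ as $|w|$ times the supremum of the $\eta$-values of processes with horizon $1$, length $n$ and prior $w/|w|$. For $n\le T$, we have $0\le\Phi_n(w)\le W|w|$.

The function $\Phi_n$ is positively homogeneous. It is also superadditive, because $Z_1$ may announce which of two processes is being run. It is therefore concave and nondecreasing. In particular,
$$e^{-a}w\le w'\le e^aw\quad\Longrightarrow\quad e^{-a}\Phi_n(w)\le\Phi_n(w')\le e^a\Phi_n(w).\tag{10}$$

Write $w\,p(y|x)$ for the vector $\vartheta\mapsto w(\vartheta)p_\vartheta(y|x)$. Take a probability vector $\nu$ and any finitely supported pair $(\tilde\vartheta,X)$ with $\tilde\vartheta\sim\nu$. Using this pair in the first round and continuing nearly optimally shows that
$$\Phi_n(\nu)\ge g+\mathbb E\sum_y\Phi_{n-1}\big(\nu\,p(y|X)\big),\qquad g:=\mathbb E\sum_\vartheta\nu(\vartheta)\,\mathsf D_\eta\big(p_{\tilde\vartheta}(X),p_\vartheta(X)\big).\tag{11}$$

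**Step 3: Smoothing.** Given an ellipsoid $\mathcal C$, equip $\mathcal Q$ with the norm $\|a\|=\max_{\mathcal C}|a|$. Let $\xi$ be the sum of two independent uniform elements of its ball of radius $\tau$. For $w$ supported in $\mathcal C$, define
$$\Psi_n^{\mathcal C}(w)=\mathbb E_\xi\,\Phi_n(we^\xi).$$
This function is homogeneous and superadditive, satisfies (10), and lies within a factor $e^{\pm2\tau}$ of $\Phi_n$.

Fix $n$ and write $\Psi=\Psi_{n-1}^{\mathcal C}$. Define the information of a query by
$$I(\nu,x)=\Psi(\nu)-\sum_y\Psi\big(\nu\,p(y|x)\big)\ge0 .$$
It vanishes for $x=\bot$.

Let $\nu$ be supported in $\mathcal C$. For each $\xi$, the normalisation of $\nu e^\xi$ dominates $e^{-4\tau}\nu$. It can therefore be coupled with the law of $X$ so that the coupling dominates $e^{-4\tau}$ times the law of $(\tilde\vartheta,X)$. Apply (11) to this coupling, multiply by $|\nu e^\xi|\ge e^{-2\tau}$, and average over $\xi$. We obtain
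$$\Psi_n^{\mathcal C}(\nu)\ge e^{-10\tau}g+\Psi(\nu)-\mathbb E\,I(\nu,X).\tag{12}$$

**Step 4: Stability of the information.** Let $\nu,\nu'$ be probability vectors supported in $\mathcal C$ with $e^{-\delta}\nu\le\nu'\le e^\delta\nu$. Let $x$ have width $\varepsilon\le\delta$ on $\mathcal C$. We claim that
$$|I(\nu',x)-I(\nu,x)|\lesssim W\delta\,(m/\tau)^2\varepsilon^2.\tag{13}$$

For $a\in\mathcal Q$, let $F_0(a)=\Phi_{n-1}(\nu'e^a)-\Phi_{n-1}(\nu e^a)$, and let
$$F(a)=\mathbb E_\xi F_0(a+\xi)=\Psi(\nu'e^a)-\Psi(\nu e^a).$$
By (10), $F_0$ is continuous and $|F_0|\lesssim W\delta$ on the ball of radius $5$.

Translating the uniform law on a ball of radius $\tau$ by $a$ moves it by at most $m\|a\|/\tau$ in total variation, since the two balls share a ball of radius $\tau-\|a\|$. One averaging thus makes $F_0$ Lipschitz with constant $O(W\delta m/\tau)$. The second makes its derivative Lipschitz with constant $O(W\delta m^2/\tau^2)$. For $\|a\|\le2$, we get
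$$|F'(0)a|\lesssim W\delta\,\frac m\tau\|a\|,\qquad|F(a)-F(0)-F'(0)a|\lesssim W\delta\,\frac{m^2}{\tau^2}\|a\|^2.\tag{14}$$

Let $\theta^\circ$ be the centre of $\mathcal C$, and let $q=p_{\theta^\circ}(x)$. Define the polynomials
$$u_y(\vartheta)=(\vartheta-\theta^\circ)^\top\Big(\phi_{x,y}-\sum_{y'}q(y')\phi_{x,y'}\Big),\qquad v=\frac12\sum_yq(y)u_y^2 .$$
They satisfy $\|u_y\|\le\varepsilon$, $\|v\|\le\varepsilon^2/2$ and $\sum_yq(y)u_y=0$. Uniformly over $\vartheta\in\mathcal C$,
$$p_\vartheta(y|x)=\frac{q(y)e^{u_y(\vartheta)}}{\sum_{y'}q(y')e^{u_{y'}(\vartheta)}}=q(y)\exp\big(u_y(\vartheta)-v(\vartheta)+O(\varepsilon^3)\big).$$
By homogeneity and (10),
$$I(\nu',x)-I(\nu,x)=F(0)-\sum_yq(y)F(u_y-v)+O(W\varepsilon^3).$$
Now expand $F$ using (14). The terms $F'(0)u_y$ average to zero. All other terms are $O(W\delta(m/\tau)^2\varepsilon^2)$, because $\varepsilon\le\delta$. This proves (13).

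**Step 5: Telescoping.** Let $U_t=\mathbf 1_{\Omega_t}\Psi^{\mathcal C_{t,h}}_{T-t+1}(\nu_t)$ and $U_{T+1}=0$. Work on $\Omega_t$, with $\mathcal C=\mathcal C_{t,h}$ and $n=T-t+1$.

The successive posteriors of $\theta_h$ form a martingale and are supported in $\mathcal C$. By concavity of $\Psi$, and since $I\ge0$,
$$\mathbb E[\Psi(\nu_{t+1})\mid Z_t]\le\mathbb E[\Psi(\nu_t')-I(\nu_t',x_{t,h})\mid Z_t]\le\Psi(\nu_t)-\mathbb E[I(\nu_t',X_t)\mid Z_t].$$
We replace $\nu_t'$ by $\nu_t$ using (9) and (13). We then apply (12) to the law of $(\tilde\theta_{t,h},X_t)$ given $Z_t$. This gives
$$\mathbb E[\Psi(\nu_{t+1})\mid Z_t]\le U_t-e^{-10}g_t+CW\delta\,(m/\tau)^2\,\mathbb E\big[\min\{1,\varepsilon_{t,h}^2\}\mid Z_t\big].$$

If the ellipsoid does not change, then $U_{t+1}\le\Psi(\nu_{t+1})$. If it changes, then $U_{t+1}\le\Psi(\nu_{t+1})+C\tau W$. Indeed, on $\Omega_{t+1}$ the posterior is supported in both ellipsoids, and both smoothings are within $e^{\pm2\tau}$ of $\Phi_{n-1}$. Summing over $t$ and using Lemma 2,
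$$\mathbb E\sum_tg_t\lesssim W\big(1+\tau dL+\delta(m/\tau)^2\Lambda\big)=3W .$$

**Step 6: Conclusion.** Substituting into (8) gives $R_T^H(\eta)\lesssim Hb_T(\eta)+H^3\Lambda/\delta^2$. Moreover,
$$H^3\Lambda/\delta^2=H^3\Lambda^3m^4/\tau^4\lesssim\Xi .$$
The second claim follows because $\mathcal V_T\le T/4$ and $\mathrm{Reg}_T\le T$. ∎

## D Proof of Theorem 2

We first show that small divergences at different stages add up to a total variation distance.

**Lemma 4.** *Let $\eta\in(0,1]$. Let $(p_h,q_h)$ be independent, finitely supported random pairs of laws, and set $u_h=\mathbb E\,\mathsf D_\eta(p_h,q_h)$. If $\sum_hu_h\le2\eta$, then*
$$\mathbb E\,\mathsf D_0\big(\otimes_hp_h,\otimes_hq_h\big)\ge\frac1{60}\sum_hu_h .$$

*Proof.* For one pair, let $f$ attain $D=\mathsf D_\eta(p,q)$. Write $g=pf-qf$ and $v=\mathrm{Var}_qf$. The map $s\mapsto sg-\eta s^2v$ is maximal on $[0,1]$ at $s=1$, so $g\ge2\eta v$. Hence $D\le g\le2D$ and $\eta v\le D$.

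Let $\alpha=1/10$, $\bar f=f-qf$ and $r=e^{i\alpha\bar f}-1-i\alpha\bar f$, so that $|r|\le\alpha^2\bar f^2/2$. The real and imaginary parts of $r/\alpha^2$ lie in $[-\frac12,\frac12]$ and have $q$-variance at most $v/4$. By (1), $|pr-qr|\le2\alpha^2D$.

Define $a_h=\mathbb E[p_he^{i\alpha\bar f_h}]$ and $a_h'=\mathbb E[q_he^{i\alpha\bar f_h}]$. They lie in the unit disc and satisfy
$$|a_h'-1|\le\frac{\alpha^2u_h}{2\eta},\qquad|a_h-a_h'-i\alpha\,\mathbb Eg_h|\le2\alpha^2u_h .$$
The products $\Pi_h=\prod_{j<h}a_j\prod_{j>h}a_j'$ therefore satisfy
$$|\Pi_h-1|\le\sum_j\big(|a_j'-1|+|a_j-a_j'|\big)\le4\alpha+5\alpha^2=0.45 .$$
It follows that
$$\mathrm{Im}\Big(\prod_ha_h-\prod_ha_h'\Big)=\sum_h\mathrm{Im}\big[(a_h-a_h')\Pi_h\big]\ge(0.55\alpha-2\alpha^2)\sum_hu_h=0.035\sum_hu_h .$$
By independence, the left-hand side equals $\mathbb E\big[(\otimes_hp_h-\otimes_hq_h)\sin(\alpha\sum_h\bar f_h)\big]$. This is at most twice the expected total variation distance. ∎

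Fix $\eta\in(0,1]$ and suppose that $W:=W_T^1(\eta)>0$.

**Step 1: Independent copies.** Take a process of horizon $1$, length $T$ and value at least $W/2$. Let $u_t$ be the conditional mean of its $t$-th term given $Z_t$, and let $U=\sum_tu_t$.

Conditioned on $Z_t$, the remaining rounds form a sampling process, so $\mathbb E[\sum_{s\ge t}u_s\mid Z_t]\le W$. Hence $\mathbb EU^2\le2W\,\mathbb EU$.

Take $H$ independent copies of the process, and let $S$ be the sum of their variables $U$. Then $\mathbb ES\ge HW/2$ and $\mathbb ES^2\le2W\,\mathbb ES+(\mathbb ES)^2\le5(\mathbb ES)^2$. The Paley–Zygmund inequality gives
$$\mathbb P(S\ge HW/4)\ge1/20.\tag{15}$$

**Step 2: Scheduling.** Assign copy $h$ to stage $h$. In each episode, look at the current values $u$ of the unfinished copies and select some of them:

- If the values sum to less than $\eta$, select all of them.
- Otherwise, if some value is at least $\eta$, select that copy alone.
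- Otherwise, select a set of copies whose values sum to a number in $[\eta,2\eta]$.

Each selected copy advances by one round at its own stage. All other stages are idle. The global history records the episode index and the current history of every copy, including the last query and outcome of a finished copy.

The schedule is determined by these histories. Given the global history, the copies are therefore independent, each with its law given its own history. At idle stages, complete the sampled model by independent posterior draws. We obtain a sampling process of horizon $H$ with product posteriors.

The conditional $0$-value of an episode is at least $1/60$ times the sum of the selected values. This follows from Lemma 4 in the first and third cases, and from $\mathsf D_0\ge\mathsf D_\eta$ in the second.

Run $2T$ episodes. If the first case occurs at least $T$ times, every copy finishes. If not, at least $T$ episodes select a sum of at least $\eta$. The selected values thus total at least $\min\{\eta T,S\}$. By (15), one of the two halves of the run is a process of length $T$ with $0$-value at least $c\min\{\eta T,HW\}$.

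**Step 3: Choice of $\eta$.** By (2), $W_T^1$ is continuous and nonincreasing on $(0,1]$, and it is either positive everywhere or zero everywhere. By Lemma 1, $b_T\le W_T^1$.

If $W_T^1\equiv0$, then $\Gamma_T^H=0$. If $HW_T^1(1)\ge T$, take $\eta=1$. Otherwise, take $\eta$ with $\eta T=HW_T^1(\eta)$, for which $\Gamma_T^H\le2\eta T$. In both of the last two cases, Step 2 gives a $0$-value of at least $c\,\Gamma_T^H$. Lemma 1, applied with variance weight $0$, turns this process into the required factored environment. ∎

## E Proof of Theorem 3

Apply (1) to the left-hand side of (3), with the roles of the two models exchanged. The expected regret of episode $t$ is at most
$$\eta\,\mathbb E\,\mathrm{Var}_{\tilde P_t^{e_t}}f_t+\mathbb E\,\mathsf D_\eta(P^{e_t},\tilde P_t^{e_t}).$$
The first terms sum to $\eta\,\mathbb E\mathcal V_T^*$, because $\tilde P_t$ has the same conditional law as $P$. By Lemma 3, the second terms sum to at most
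$$C\sum_h\mathbb E\sum_t\mathsf D_\eta\big(\tilde P_{t,h}(x_{t,h}),P_h(x_{t,h})\big).$$

Given $Z_t$, the pair $(\tilde P_{t,h},x_{t,h})$ is generated from $\tilde P_t$, from $P_1,\dots,P_{h-1}$ and from fresh randomness. In a factored environment it is therefore independent of $P_h$. Each stage is thus a sampling process of horizon $1$, and its value is at most $W_T^1(\eta)\lesssim b_T(\eta)$. ∎

## F Proof of Theorem 4

**Step 1: The class.** In this section, let $\delta=T^{-1/3}$, $N=\lceil e^{5\delta T}\rceil$ and $m=200T$. Models $\theta$ and arms $a$ range over $[N]$, and indices $k$ range over $[m]$. We mark some triples $(\theta,a,k)$ so that:

(i) for every $(\theta,a)$, at most $2\delta m$ indices are marked;

(ii) for any $m$ models and any $m$ pairs $(a,k)$, at least a fraction $\delta/2$ of the corresponding triples is marked.

Mark each triple independently with probability $\delta$. By Chernoff's bound, (i) or (ii) fails with probability at most $N^2e^{-\delta m/3}+(N^2m)^me^{-\delta m^2/8}$. This is less than $1$ for large $T$, so such a marking exists.

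Besides $\bot$, there are two kinds of queries. Under model $\theta$, the *routing* query $a$ returns a uniform index $k$ among those for which $(\theta,a,k)$ is unmarked. The *paying* query $(a,k)$ returns three independent components:

- the bit $\mathbf 1\{a=\theta\}$;
- with probability $\delta$, a *hint* $(\chi,\chi(\theta))$, where $\chi:[N]\to\{0,1\}$ is a uniform random function;
- if $(\theta,a,k)$ is marked, then with probability $\delta$, the name $\theta$.

We also define a *reference* kernel, which does not depend on $\theta$. It routes uniformly on $[m]$, returns the bit $0$, replaces $\chi(\theta)$ by a fair coin, and never returns a name. It is within total variation $2\delta$ of the true kernel, except at paying queries with $a=\theta$.

**Step 2: Two steps are hard.** Both stages use the same uniformly drawn $\theta$. The learner picks $a$, is routed to $k$, must then query $(a,k)$, and is paid the bit. The optimal value is $1$, and names never appear.

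Before the first success, the likelihood ratio of a history with respect to the reference kernel is at most $(1-2\delta)^{-T}2^{\#\text{hints}}$. Under the reference kernel, the history is independent of $\theta$. The probability that the first success occurs in a given episode is therefore at most
$$N^{-1}(1-2\delta)^{-T}(1+\delta)^T\le e^{-\delta T}.$$
The expected regret is at least $T(1-Te^{-\delta T})$.

**Step 3: A bandit learner.** Call a menu *large* if it contains at least $m$ distinct paying queries. A model is *exceptional* for a large menu if less than a fraction $\delta/2$ of these queries is marked for it. By (ii) and averaging, fewer than $m$ models are exceptional.

The learner keeps a list of models, ordered by time of entry. On a large menu it appends the exceptional models. On any other menu it appends the arms of all paying queries. The list thus has at most $mT$ entries. A model is *refuted* once it contradicts a hint.

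After seeing a name or the bit $1$, the learner knows $\theta$ and plays optimally. Until then, it acts as follows.

- On the first $n_0=\lceil2\delta^{-2}\log T\rceil$ large menus, it plays a uniformly chosen paying query.
- In every other round, with probability $\delta$, it performs a *test*. This means playing a paying query whose arm comes first on the list among the unrefuted arms of the menu, if there is one.
- Otherwise, it plays the best action under the reference kernel.

**Step 4: Its regret.** On each of the first $n_0$ large menus, either $\theta$ enters the list or its name appears with probability at least $\delta^2/2$. Call any other round *critical* if $\theta$ is still unknown and is the arm of a paying query in the menu. Except with probability $1/T$, the model $\theta$ is on the list in every critical round.

Once $\theta$ is listed, the set of models ahead of it is fixed. Each later paying query refutes any given one of them with probability $\delta/2$. After $n_1=\lceil2\delta^{-1}\log(mT^2)\rceil$ such queries, all of them are refuted, except with probability $1/T$. The next test in a critical round then identifies $\theta$. The expected number of critical rounds is thus at most $(n_1+1)/\delta+2$.

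Every remaining round has expected regret at most $5\delta$. Therefore
$$b_T(0)\le n_0+(n_1+1)/\delta+2+5\delta T\lesssim T^{2/3}\log T .$$

Finally, mix each kernel with the uniform law, with weight $T^{-2}$, at every non-idle query. This changes both regret bounds by $O(1)$ and makes the class an MNL class, as noted in Section 2. Letting $\eta\to0$ in the definition gives $\Gamma_T^2\le2b_T(0)$. ∎

## G Proof of Corollary 1

By Lemma 1 and Theorem 1, it suffices to show that every process of horizon $1$ has value $O(dL\beta_0/\eta+\Lambda)$, and then to optimise $\eta$. The identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and the Cauchy–Schwarz inequality give $\mathsf D_\eta\le(1+1/\eta)\,\mathrm{Hel}^2$.

Lemma 2 and (6) apply to the queries of the process. Let $\mathcal K_t$ be the set of parameters in $\Theta_0\cap\bigcap_{s\le t}\mathcal C_s$ whose log-likelihood is within $\beta_0$ of the maximum. This set is determined by $Z_t$ and contains $\theta$ with probability at least $1-1/T$. It therefore contains $\tilde\theta_t$ with the same probability. The failure events contribute $O(1)$ to the value, and the rounds with $\varepsilon_t>1$ contribute at most $\Lambda$.

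In a round $s\le t$ with $\varepsilon_s\le1$, the log-ratio of $p_{\tilde\theta_t}(x_s)$ and $p_\theta(x_s)$ is bounded by $1$ in absolute value. Their squared Hellinger distance is then within constant factors of $\|\tilde\theta_t-\theta\|^2_{J_{x_s}}$. Let
$$\Sigma_t=B^{-2}I+\sum_{s<t:\ \varepsilon_s\le1}J_{x_s}.$$
By (6), $\|\tilde\theta_t-\theta\|_{\Sigma_t}^2\lesssim\beta_0$. Hence, when $\varepsilon_t\le1$,
$$\mathrm{Hel}^2\big(p_{\tilde\theta_t}(x_t),p_\theta(x_t)\big)\lesssim\beta_0\min\{1,\operatorname{tr}(\Sigma_t^{-1}J_{x_t})\}.$$
By (7), these terms sum to $O(\beta_0dL)$. ∎
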